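# Cycling through Repeated Responses: Tight Depth Bounds for Finite-Precision Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

How many layers does a Transformer need to keep a counter by reading its own earlier outputs? Friedman et al. (2024) found that Transformers trained on ELIZA transcripts cycle through a list of responses in this way, and noted that their construction for it fails when the list contains a repeat. We determine how far the mechanism can be extended. Our setting is a decoder of any width, without positional encodings, whose states have finite precision and whose attention sums are exact. It must handle conversations of every length. First, we show that every list of length $M$ can be cycled without error using as many layers as $M$ has prime factors, counted with multiplicity. For every $M\ge2$, some list of two distinct responses needs this many. Next, we allow a fraction $\varepsilon\in[1/M,1/4]$ of wrong predictions, given the correct history. The worst-case depth over lists of length at most $M$ becomes $\log^*M+\log_2(1/\varepsilon)\pm O(\log\log(1/\varepsilon))$. In particular, a constant number of layers around $\log^*M$ separates near-chance accuracy on some list from 99% accuracy on every list.

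## 1 Introduction

A Transformer can sometimes avoid simulating an automaton, because its earlier outputs already record the automaton's state. Friedman et al. (2024) study this implicit scratchpad in the ELIZA chatbot (Weizenbaum, 1966). Each ELIZA template has a list of reassembly rules, which are used in cyclic order. They describe two ways to implement the cycle. One counts matches and reduces the count modulo the list length, with a lookup table that grows with the conversation. The other finds the last rule used and returns its successor. Their trained models behave like the second.

The second mechanism needs the rules in the list to be distinct. For the list $abba$, the response $b$ does not say what comes next. In this work, we ask whether a Transformer can recover its place in an arbitrary list from its outputs, and how many layers this takes. We consider finite-precision decoders without positional encodings, on conversations of unbounded length (§2).

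First, we give a construction for every list (§3). Each layer measures how far certain counts are from their averages, and uses the result to label the turns more finely. Let $\mathrm{pf}(M)$ be the number of prime factors of the list length $M$, with multiplicity. After $\mathrm{pf}(M)$ layers the construction makes no errors. After only $\log^*M+14$ layers it is right on 99% of turns, given the correct history.

Next, we prove lower bounds that hold at every width (§4). The construction has the smallest error rate possible for each list and each depth. The bound $\mathrm{pf}(M)$ is attained for every $M$: all lists of length 257 need at most one layer, while a list of length 256 needs eight. The $\log^*M$ term is also necessary, even to do noticeably better than guessing. If we add heads that attend to the most recent matching position, the worst-case depths remain of order $\log M$ and $\log^*M$.

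The closest earlier result is the depth hierarchy of Yang et al. (2025), which concerns recognizing strings with many alternations. Our hierarchy holds on a single periodic string in which the model sees every earlier answer. It also holds for average error, and it is tight in both the period and the error rate.

## 2 Background

Logarithms are base 2. Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(j+1)=2^{\mathrm{tow}(j)}$, and let $\log^*M$ be the least $j$ with $\mathrm{tow}(j)\ge M$.

### 2.1 Cycling through Reassembly Rules

We isolate the cycling subtask from template matching and copying. A conversation is a start token followed by turns. Each turn has two tokens, a template and the rule used to answer it.

A template $t$ has a list $w=w_0\cdots w_{M-1}$. A rule may repeat within a list, but different templates use different rules. The $n$th turn with template $t$, counting from zero, uses $w_n:=w_{n\bmod M}$. We call $n \bmod M$ the *phase*. The user may interleave templates arbitrarily.

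The model predicts each rule from its state at the preceding template token, given the correct history. It is *exact* if it never errs. Its *error rate* on $t$ is the limit superior of the fraction of $t$-turns it gets wrong, in the worst conversation with infinitely many such turns.

### 2.2 Finite-Precision Transformers

**Layers.** After layer $\ell$, position $i$ has a state $z_i^\ell$ in a finite set, and $z_i^0$ is the token. Let $N_i^\ell$ be the histogram of the states $z_j^\ell$ with $j\le i$. Without positional encodings, a causal attention layer has the form
$$z_i^{\ell+1}=F_{\ell+1}(z_i^\ell,N_i^\ell).$$
We make one assumption about each $F$:

> **Non-oscillation.** For every state $z$ and all nonnegative integer vectors $v,\mu$, the sequence $F(z,v+q\mu)$, $q=0,1,2,\dots$, is eventually constant.

Below, *Transformer* means a stack of such layers.

This class includes softmax Transformers whose attention outputs are rounded to a finite grid, with any number of heads and any feedforward maps. To see this, note that a coordinate of a head's output is
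$$\frac{\sum_y N(y)\exp(s(z,y))V(y)}{\sum_y N(y)\exp(s(z,y))}.$$
Comparing it with a rounding threshold tests the sign of a linear form in $N$, and along a ray that sign is eventually constant. The assumption excludes reducing an unbounded count modulo $M$.

**Threshold layers.** Our constructions use only *threshold layers*, in which $F$ depends on $z$ and on the signs of finitely many integer affine forms in $N$. A stack of $d$ threshold layers is a depth-$d$ program in C-RASP (Yang and Chiang, 2024).

Yang et al. (2025, Theorem 3.1) prove that a language has a depth-$d$ C-RASP program if and only if a depth-$d$ fixed-precision softmax Transformer recognizes it after a start token. Their Transformers do not round the sums inside attention. So for each rule $r$, our constructions give a softmax Transformer of the same depth that decides whether to predict $r$.

**Recency heads.** In §4.3 we strengthen the model. A layer *with recency* also receives the list of distinct states that occur before position $i$, sorted by last occurrence. We require non-oscillation for each fixed value of this list. Such a layer can attend to the previous position, or to the latest position whose state passes a query-dependent test. This covers the output-reading head of Friedman et al. (2024).

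## 3 Constructions

We describe the construction here and give the proofs in Appendix A. We may assume that $w$ is *primitive*, meaning that it is not a power of a shorter list. Otherwise we pass to its shortest root, which changes no response and increases neither $M$ nor $\mathrm{pf}(M)$.

### 3.1 Coloring Turns by Surplus

For the list $abba$, the number of earlier $a$'s minus the number of earlier $b$'s is $0,1,0,-1$ at the four phases. One layer therefore identifies phases 1 and 3 but confuses phases 0 and 2. A second layer can count responses *together with the surplus at which they were given*. The pairs $(0,a)$ and $(0,b)$ have occurred equally often at phase 0, but not at phase 2.

In general, we give the $n$th turn a *color* $\chi_\ell(n)$ at each level $\ell$. Let $\chi_0$ be constant. Define
$$e_\ell(n)=(\chi_\ell(n),w_n),$$
let $c_\ell(n)$ be the histogram of $e_\ell(0),\dots,e_\ell(n-1)$, and let $\mu_\ell=c_\ell(M)$. The next color is
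$$\chi_{\ell+1}(n)=\big(\chi_\ell(n),\;Mc_\ell(n)-n\mu_\ell\big).\tag{1}$$
By induction, every $\chi_\ell$ has period $M$, so there are finitely many colors.

At depth $d$, we predict the rule that is most common among the phases of color $\chi_d(n)$. Let $\mathrm{err}_d(w)$ be the fraction of phases at which this is wrong.

**Lemma 1.** *A Transformer with $d$ threshold layers computes these predictions for all templates at once, in every conversation.*

### 3.2 Exact Cycling

Each layer determines the phase modulo some divisor of $M$. We show that this divisor gains a prime factor at every layer until it equals $M$.

**Theorem 2.** *For every list $w$ of length $M$, $\mathrm{err}_{\mathrm{pf}(M)}(w)=0$.*

### 3.3 Approximate Cycling

Most turns are resolved much sooner. If the colors at one level leave many choices open, then the next level must record those choices, which takes exponentially many colors. But there are never more than $M$ colors.

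**Theorem 3.** *Let $0<\varepsilon\le1$ and $T_0=\lceil(12/\varepsilon)\log(84/\varepsilon)\rceil$. Every list $w$ of length at most $M$ has $\mathrm{err}_d(w)\le\varepsilon$ at depth*
$$d=\log^*M+\lceil\log T_0\rceil.$$

For $\varepsilon=0.01$, this depth is $\log^*M+14$.

## 4 Lower Bounds

All our lower bounds use the conversation in which the user repeats one template forever. They place no limit on width or on the number of heads. The proofs are in Appendix B.

### 4.1 How Many Layers Does Exact Cycling Need?

The colors contain everything that a Transformer can know about the phase in the long run.

**Theorem 4.** *For every list $w$, every depth-$d$ Transformer has error rate at least $\mathrm{err}_d(w)$.*

So the construction is optimal for each list at each depth. It remains to find hard lists. We build them from nested blocks that differ in order but agree in their counts.

**Theorem 5.** *For every $M\ge2$, there is a list of length $M$ over $\{a,b\}$ on which every Transformer with fewer than $\mathrm{pf}(M)$ layers has error rate at least $1/M$.*

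When $M$ is a power of two, the list is the Thue–Morse word. Theorems 2 and 5 show that the worst-case depth at length $M$ is exactly $\mathrm{pf}(M)$.

A shallower model can postpone its first error, but only by using larger numbers.

**Proposition 6.** *Consider $d<\mathrm{pf}(M)$ threshold layers whose affine forms have all coefficients at most $B\ge1$ in absolute value. On the list of Theorem 5, the model errs within the first $(6MB)^{d+1}$ tokens.*

### 4.2 How Many Layers Does It Take to Beat Guessing?

**Theorem 7.** *For every $\eta\in(0,1/2)$ there is a constant $c$ with the following property. For all $m,j\ge0$, there is a list over $\{a,b\}$ of length at most $2^m\,\mathrm{tow}(j+c)$ on which every Transformer of depth $m+j$ has error rate at least $(1/2-\eta)2^{-m}$.*

Taking $m=0$, we see that $\log^*M-c-1$ layers have accuracy at most $1/2+\eta$ on some two-rule list of length at most $M$.

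Let $D(M,\varepsilon)$ be the least depth at which every list of length at most $M$ has a Transformer with error rate at most $\varepsilon$.

**Corollary 8.** *For $1/M\le\varepsilon\le1/4$,*
$$D(M,\varepsilon)=\log^*M+\log(1/\varepsilon)\pm O(\log\log(1/\varepsilon)),$$
*with an absolute implied constant.*

### 4.3 Does Attending to Recent Responses Help?

Recency heads can at most halve the logarithmic terms, and they do not reduce the $\log^*M$ term by more than an additive constant at fixed $\varepsilon$.

**Theorem 9.** *Allow recency in every layer. For every $m\ge0$, there is a list of length $2\cdot4^m$ over $\{a,b\}$ on which every depth-$m$ Transformer has error rate at least $1/(2\cdot4^m)$. Theorem 7 also holds, with $4^m$ and $4^{-m}$ in place of $2^m$ and $2^{-m}$.*

Theorems 5, 7 and 9 also apply to full ELIZA transcripts, in which the user repeats one sentence and the two rules give different replies (Appendix B.2).

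## 5 Discussion and Related Work

**Depth and counting.** Huang et al. (2025) show that $(aa)^*$ has no C-RASP program without positional predicates. Our lower bounds start from the same phenomenon: comparisons of counts stabilize on repetitive input. Yang et al. (2025) prove a strict depth hierarchy for C-RASP, including a next-token version, using strings with a given number of alternating runs.

Yang et al. (2026) decide whether a regular language belongs to C-RASP at some depth, using iterated wreath products of $\mathbb Z$. Our coloring is a decomposition in that spirit for a single cycle. Our contribution is the number of levels it needs, for exact and for approximate prediction, and the matching lower bounds.

**Intermediate outputs.** Chain-of-thought constructions choose what the model writes (Merrill and Sabharwal, 2024). Here the script prescribes the outputs. They always determine the phase, yet decoding them can take arbitrarily many layers.

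Our results also separate two ways of evaluating a model. A model that reads its own predictions reproduces ELIZA forever only if it is exact, which can take $\log M$ layers. Reaching 99% accuracy on correct histories takes only $\log^*M+O(1)$.

**Sources of the techniques.** Recording how often a walk uses each edge is the idea behind the Magnus embedding (Magnus, 1939). The tower growth in Theorem 3 is analogous to the growth of Følner sets in iterated wreath products (Erschler, 2003). The words in Theorem 5 generalize the Thue–Morse recursion, which also gives the semigroup identities of nilpotent groups (Neumann and Taylor, 1963). The lists in Theorem 7 adapt the block construction that Grillenberger (1973) used to build strictly ergodic systems of positive entropy. Our proofs do not rely on theorems from these works.

## 6 Conclusion

Reading earlier outputs lets a finite-precision Transformer cycle through any list of responses, including lists with repeats. The worst-case depth for exact cycling is the number of prime factors of the list length. For any fixed error rate below one half, it is the iterated logarithm of the maximum length, up to an additive constant.

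**Limitations.** Our results concern expressivity, and we do not test whether training finds this construction. The upper bounds cover the cycling subtask after turns have been labeled, not all of ELIZA. They need attention to detect the sign of a small average, so they do not transfer to models that round every intermediate sum. The lower bounds do not cover general positional encodings or precision that grows with the conversation. With growing precision, the modular prefix sum of Liu et al. (2023) solves the task at constant depth. Finally, with recency heads we determine the logarithmic terms only up to a factor of two.

## References

A. Erschler. 2003. On isoperimetric profiles of finitely generated groups. *Geometriae Dedicata*, 100.

D. Friedman, A. Panigrahi, and D. Chen. 2024. Representing rule-based chatbots with Transformers. arXiv:2407.10949.

C. Grillenberger. 1973. Constructions of strictly ergodic systems I. Given entropy. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 25.

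X. Huang, A. Yang, S. Bhattamishra, Y. Sarrof, A. Krebs, H. Zhou, P. Nakkiran, and M. Hahn. 2025. A formal framework for understanding length generalization in Transformers. *ICLR*.

B. Liu, J. T. Ash, S. Goel, A. Krishnamurthy, and C. Zhang. 2023. Transformers learn shortcuts to automata. *ICLR*.

W. Magnus. 1939. On a theorem of Marshall Hall. *Annals of Mathematics*, 40.

W. Merrill and A. Sabharwal. 2024. The expressive power of Transformers with chain of thought. *ICLR*.

B. H. Neumann and T. Taylor. 1963. Subsemigroups of nilpotent groups. *Proceedings of the Royal Society A*, 274.

J. Weizenbaum. 1966. ELIZA: A computer program for the study of natural language communication between man and machine. *Communications of the ACM*, 9(1).

A. Yang, M. Cadilhac, and D. Chiang. 2025. Knee-deep in C-RASP: A Transformer depth hierarchy. arXiv:2506.16055.

A. Yang and D. Chiang. 2024. Counting like Transformers: Compiling temporal counting logic into softmax Transformers. *COLM*.

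A. Yang, B. Veseli, C. Barloy, M. Cadilhac, A. Krebs, C. Paperman, H. Straubing, and M. Hahn. 2026. Algebraic decomposition theory for Transformer length generalization. arXiv:2608.13433.

## A Construction Details

Throughout this appendix, $w$ is primitive. If $M=1$, the prediction is constant and correct, so we assume $M\ge2$.

### A.1 Computing the Colors

*Proof of Lemma 1.* Every position keeps its own token. We show that after $\ell$ layers, both tokens of the $n$th $t$-turn also hold $\chi_\ell(n)$. This is trivial for $\ell=0$.

Assume it for $\ell$. Then each earlier rule token of template $t$ displays its value of $e_\ell$. So each coordinate of $c_\ell(n)$ is a sum of histogram entries, after subtracting the current position if it is a rule token. The number $n$ is the sum of these coordinates.

Each coordinate of $Mc_\ell(n)-n\mu_\ell$ is therefore an integer affine form in the histogram, chosen according to the current state. It takes at most $M$ values on valid conversations, so finitely many sign tests identify it. On other inputs we output a default state. Different templates have disjoint tokens and are handled in parallel. ∎

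### A.2 The Color Graphs

The value $e_\ell(n)$ determines $\chi_\ell(n+1)$. This follows by induction from (1), since the last component of $\chi_{\ell+1}$ increases by $M\mathbf 1_{e_\ell(n)}-\mu_\ell$ at turn $n$.

We can therefore define a directed graph $X_\ell$. Its vertices are the level-$\ell$ colors. Each value $e_\ell(n)$ is an edge from $\chi_\ell(n)$ to $\chi_\ell(n+1)$, labeled $w_n$. A walk is determined by its start and its labels.

Dropping the last component of a color projects $X_{\ell+1}$ onto $X_\ell$ and preserves labels. Consider any walk of $T$ edges in $X_{\ell+1}$, from $(u,x)$ to $(u',x')$. Let $f$ be the edge histogram of its projection. Summing the increments gives
$$Mf=x'-x+T\mu_\ell.\tag{2}$$
So the endpoints and length of a walk determine the histogram of its projection.

Let $G_\ell$ be the greatest common divisor of the entries of $\mu_\ell$. These entries sum to $M$, so $g_\ell=M/G_\ell$ is an integer. For a closed walk, (2) gives
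$$f=(T/g_\ell)\,(\mu_\ell/G_\ell).\tag{3}$$
The entries of $\mu_\ell/G_\ell$ have greatest common divisor 1. Hence **the length of every closed walk in $X_{\ell+1}$ is a multiple of $g_\ell$.** In particular, phases with the same color $\chi_{\ell+1}$ are congruent modulo $g_\ell$.

**Lemma A.1.** *We have $g_0>1$ and $g_\ell\mid g_{\ell+1}\mid M$. If $g_{\ell+1}=g_\ell$, then $g_\ell=M$.*

*Proof.* At least two rules occur, so $G_0<M$. Each entry of $\mu_\ell$ is a sum of entries of $\mu_{\ell+1}$, so $G_{\ell+1}\mid G_\ell$.

Suppose $G_{\ell+1}=G_\ell$. Each value of $e_{\ell+1}$ is then taken at $G_\ell$ or more phases. These phases lie in one residue class modulo $g_\ell$, and that class has exactly $G_\ell$ members. So $e_{\ell+1}(n)$, and hence $w_n$, depends only on $n\bmod g_\ell$. Primitivity forces $g_\ell=M$. ∎

*Proof of Theorem 2.* By Lemma A.1, $g_\ell$ has at least $\min(\ell+1,\mathrm{pf}(M))$ prime factors. Thus $g_{\mathrm{pf}(M)-1}=M$, and $\chi_{\mathrm{pf}(M)}$ distinguishes all phases. ∎

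### A.3 Entropy of Walks

For a walk $\pi$ in $X_\ell$, let $f(u,r)$ count its uses of the edge $(u,r)$, and let $f(u)=\sum_r f(u,r)$. Define
$$A(\pi)=\sum_{u,r}f(u,r)\log\frac{f(u)}{f(u,r)},\qquad
\alpha_\ell(T)=\max_{1\le|\pi|\le T}\frac{A(\pi)}{|\pi|}.$$
The maximum is over all walks in $X_\ell$, including those that do not follow $w$. The ratio $A(\pi)/|\pi|$ is the entropy of the label given the vertex, at a uniformly random step of $\pi$. We use four facts.

**(a)** $\mathrm{err}_\ell(w)\le\alpha_\ell(M)$. Take the walk through one period of $w$. A distribution with largest probability $p$ has entropy at least $\log(1/p)\ge1-p$.

**(b)** $\alpha_{\ell+1}(T)\le\alpha_\ell(T)$, because conditioning on a finer color cannot increase entropy.

**(c)** $\alpha_\ell(2^\ell)=0$. If $2^\ell>M$, the colors distinguish all phases, so each vertex has one outgoing edge. Otherwise, Lemma A.1 shows that every closed walk in $X_\ell$ has length at least $2^\ell$. A walk of at most that length never leaves the same vertex twice.

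**(d)** At most $2^{A(\pi)}$ walks have the same start and edge histogram as $\pi$. Each has probability $2^{-A(\pi)}$ under the transition probabilities $f(u,r)/f(u)$.

The next lemma says that one more layer extends low entropy to exponentially longer walks.

**Lemma A.2.** *For all positive integers $N$ and $T$,*
$$\alpha_{\ell+1}(N)\le\alpha_\ell(T)+\frac{3\log(6N)}{T}.$$

*Proof.* Let $\pi$ be a walk of length $n\le N$ in $X_{\ell+1}$. If $n\le T$, apply (b). So assume $n>T$.

Add a new edge $\star$ from the end of $\pi$ to its start, with count one. The edge counts now form a circulation of total weight $n+1$. Consider the Markov chain that chooses outgoing edges in proportion to their counts. It has a stationary distribution in which each edge is used with probability equal to its count divided by $n+1$.

Let $P$ be a stationary trajectory of $T$ steps, with endpoints $V_0$ and $V_T$. Adding $\star$ can only increase the sum that defines $A$. The chain rule therefore gives
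$$H(P\mid V_0)\ge\frac{T\,A(\pi)}{n+1}.$$

For an upper bound, let $S$ be the set of steps that use $\star$. Each step does so with probability $1/(n+1)$, and $V_T$ has at most $n+1$ possible values. Hence
$$H(S)\le\frac{T\log(3(n+1))}{n+1},\qquad H(V_T)\le\log(n+1).$$

Given $V_0$, $V_T$ and $S$, the trajectory splits into segments in $X_{\ell+1}$ with known endpoints and lengths. By (2), the projection of each segment has a known start and a known histogram. The labels of the projection determine the segment. By (d), a segment of length $T'$ has at most $2^{T'\alpha_\ell(T)}$ possibilities. Thus
$$H(P\mid V_0,V_T,S)\le T\alpha_\ell(T).$$

Combining these bounds and dividing by $T$,
$$\frac{A(\pi)}{n+1}\le\alpha_\ell(T)+\frac{\log(n+1)}T+\frac{\log(3(n+1))}{n+1}.$$
Since $A(\pi)/n\le\log n$, replacing the left side by $A(\pi)/n$ costs at most $(\log n)/(n+1)$. Each of the three error terms is at most $\log(6N)/T$. ∎

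*Proof of Theorem 3.* Define
$$y_0=2\log(84/\varepsilon),\qquad y_{j+1}=2^{y_j/2},\qquad T_j=\lceil6\cdot2^jy_j/\varepsilon\rceil.$$
This agrees with the stated $T_0$. Since $y_0\ge12$, we have $y_{j+1}\ge y_j+2$, and so $y_j/2\ge\log(84/\varepsilon)+j$. Using $T_{j+1}\le7\cdot2^{j+1}y_{j+1}/\varepsilon$, we get
$$\log(6T_{j+1})\le\log(84/\varepsilon)+j+y_j/2\le y_j.$$

Let $m=\lceil\log T_0\rceil$. By (c), $\alpha_m(T_0)=0$. By Lemma A.2,
$$\alpha_{m+j+1}(T_{j+1})\le\alpha_{m+j}(T_j)+\varepsilon2^{-j-1}.$$
So $\alpha_{m+j}(T_j)\le\varepsilon$ for every $j$.

Finally, $y_{j+1}/4\ge2^{y_j/4}$, which gives $T_j\ge y_j\ge\mathrm{tow}(j)$. Take $j=\log^*M$ and apply (a). ∎

## B Lower Bound Details

### B.1 Optimality of the Colors

*Proof of Theorem 4.* We prove the following by induction on $\ell$. For all large $n$, the layer-$\ell$ state at the template token of turn $n$ is a function of $\chi_\ell(n)$, and the state at its rule token is a function of $e_\ell(n)$. This holds for $\ell=0$.

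Assume it for $\ell$. For large $n$, the histogram of layer-$\ell$ states before turn $n$ is $v+\Lambda c_\ell(n)$. Here $v$ is a fixed vector, and $\Lambda$ is the nonnegative integer matrix that sends each value of $e_\ell$ to the two states of its turn.

Fix a large $n_0$, and let $n>n_0$ have the same color $\chi_{\ell+1}$. The turns between them form a closed walk in $X_{\ell+1}$. By (3),
$$c_\ell(n)-c_\ell(n_0)=q\,\mu_\ell/G_\ell,$$
where $q=(n-n_0)/g_\ell$ is an integer.

The template tokens of these turns thus have the same layer-$\ell$ state, and their histograms lie on one ray. By non-oscillation, their next states eventually agree. The same argument applies to rule tokens once we also fix $w_n$. There are finitely many colors, so the induction is complete.

The prediction at depth $d$ is therefore eventually a function of $\chi_d(n)$. No such function does better than choosing the most common rule. ∎

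### B.2 Nested Blocks

A *block system* of height $d$ is a sequence of nonempty finite sets of words $\mathcal B_0=\{a,b\},\mathcal B_1,\dots,\mathcal B_d$ with two properties:

1. Each word of $\mathcal B_{\ell+1}$ is a concatenation of words of $\mathcal B_\ell$.
2. For each $u\in\mathcal B_\ell$, all words of $\mathcal B_{\ell+1}$ use $u$ the same number of times.

All blocks at one level then have the same length. The system is *synchronized* if, for each $\ell<d$, the words of $\mathcal B_{\ell+1}$ end in a common sequence of level-$\ell$ blocks that includes every word of $\mathcal B_\ell$.

**Lemma B.1.** *Suppose the user repeats one template and the rules form an infinite concatenation of words of $\mathcal B_d$. For any depth-$d$ Transformer, in all but finitely many of these blocks, the final state at a token is a fixed function of the current block's tokens up to and including that token. If the system is synchronized, this also holds with recency.*

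*Proof.* We induct on the level. At level zero, the state is the token.

Assume the claim at level $\ell$. Discard an initial segment that contains all exceptions and ends at a level-$(\ell+1)$ boundary. Every remaining level-$\ell$ block has a sequence of layer-$\ell$ states that depends only on its word. By property 2, all remaining level-$(\ell+1)$ blocks have the same histogram $\mu$ of these states.

Consider a token that follows $q$ complete remaining level-$(\ell+1)$ blocks. Let $p$ be the token prefix of its current block, up to and including it. The prefix $p$ determines the layer-$\ell$ states of all tokens in $p$. So the token's next state is
$$F_{\ell+1}\big(z(p),\;v+\nu(p)+q\mu\big),\tag{4}$$
where $v$ is the histogram of the discarded segment, and $z(p)$ and $\nu(p)$ depend only on $p$. For each of the finitely many prefixes $p$, this is eventually constant in $q$.

Now allow recency, and suppose the system is synchronized. Every layer-$\ell$ state that occurs after the discarded segment also occurs in the common ending of each level-$(\ell+1)$ block. All other states last occurred in the discarded segment. So the order of last occurrences is the same at the start of every block with $q\ge1$. Within such a block, the order depends only on $p$, and the same argument applies. ∎

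In particular, the prediction for a turn eventually depends only on the earlier rules in its block.

**Full transcripts.** The proof also works when $a$ and $b$ stand for two whole turns of text, each beginning with the user delimiter and ending with a terminator. The delimiters let $p$ determine the boundaries of the smaller blocks, and property 2 still gives equal histograms. We then consider the prediction at the first token where the two turns differ.

### B.3 Hard Lists for Exact Cycling

*Proof of Theorem 5.* Write $M=p_1\cdots p_k$ as a product of primes. Set $U_0=a$ and $V_0=b$, and define
$$U_\ell=U_{\ell-1}V_{\ell-1}^{\,p_\ell-1},\qquad V_\ell=V_{\ell-1}^{\,p_\ell-1}U_{\ell-1}.$$
The sets $\{U_\ell,V_\ell\}$ form a block system. Every $U_\ell$ starts with $a$, and every $V_\ell$ starts with $b$.

Take $w=U_k$, which has length $M$. Each period contains both $U_{k-1}$ and $V_{k-1}$ as level-$(k-1)$ blocks. By Lemma B.1, a Transformer of depth $k-1$ eventually makes the same prediction at the start of both. It therefore errs at least once in every later period. Shallower Transformers can be padded with identity layers. ∎

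*Proof of Proposition 6.* We bound the discarded segments in Lemma B.1. Every block has at most $P=2M$ tokens. Suppose the level-$\ell$ claim holds after $\tau_\ell$ tokens, where $\tau_0=1$, and put $\sigma_\ell=\tau_\ell+2P+1$.

Moving to the next block boundary costs at most $P$ tokens. Each affine form in (4) then has absolute value at most $B\sigma_\ell$ at $q=0$. Its slope in $q$ is an integer, so its sign is constant for $q>B\sigma_\ell$. Thus we can take
$$\sigma_{\ell+1}\le\sigma_\ell+2P+PB\sigma_\ell\le2PB\sigma_\ell.$$
Since $\sigma_0\le3P$, we obtain $\sigma_d\le(6MB)^{d+1}$.

A complete period lies between tokens $\tau_d$ and $\tau_d+2P$. It contains both $U_d$ and $V_d$ as level-$d$ blocks, so it contains an error. ∎

### B.4 Hard Lists for Approximate Cycling

*Proof of Theorem 7.* For the first $m$ levels, use the blocks of §B.3 with every $p_\ell=2$. This gives words $U$ and $V$ of length $2^m$ that start with different rules. We treat $U$ and $V$ as two *symbols* and build $j$ more levels.

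**The blocks.** Fix an integer $\kappa\ge1$, to be chosen below. Let $\mathcal C_0=\{U,V\}$. Suppose $\mathcal C_i$ has $n_i$ words, each of $L_i$ symbols, and put $K_i=2^{i+\kappa}-1$.

A word of $\mathcal C_{i+1}$ has two parts. The first is any arrangement that uses each word of $\mathcal C_i$ exactly $K_i$ times. The second lists all words of $\mathcal C_i$ once, in a fixed order. These levels extend the block system, and they satisfy the synchronization condition. Our list is the concatenation of all words of $\mathcal C_j$.

**Entropy.** Let $\rho_i=(\log n_i)/L_i$, so that $\rho_0=1$ and $\rho_i\le1$. Dropping the index $i$,
$$L_{i+1}=(K+1)nL,\qquad n_{i+1}=\frac{(Kn)!}{(K!)^n}\ge\frac{n^{Kn}}{(Kn+1)^n}.$$
The inequality holds because this is the largest of at most $(Kn+1)^n$ multinomial coefficients that sum to $n^{Kn}$. Using $Kn+1\le(K+1)n$, we get
$$\rho_{i+1}\ge\frac{(K-1)\log n-\log(K+1)}{(K+1)L}\ge\rho_i-\frac{2+i+\kappa}{2^{i+\kappa}}.$$
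Summing over $i$ gives $\rho_j\ge1-(2\kappa+6)2^{-\kappa}$. Choose $\kappa$ so that this is at least $h(1/2-\eta)$, where $h$ is the binary entropy function.

**Length.** We have $n_i\le2^{L_i}$ and $i\le L_i$, so $L_{i+1}\le2^{(\kappa+3)L_i}$. With $C=2(\kappa+3)$, this implies $CL_{i+1}\le2^{CL_i}$. Hence $L_i\le\mathrm{tow}(i+\log^*C)$. The list has $n_jL_j\le L_{j+1}$ symbols, which gives the stated length with $c=1+\log^*C$.

**Error.** Let $Y$ be a uniformly random word of $\mathcal C_j$, and let $I$ be an independent uniform index in $\{1,\dots,L_j\}$. By the chain rule,
$$H(Y_I\mid I,Y_{<I})=\rho_j\ge h(1/2-\eta).$$
By Lemma B.1, the prediction at the first turn of symbol $Y_I$ is eventually a function of $(I,Y_{<I})$. The correct rule at that turn identifies $Y_I$. Fano's inequality shows that the prediction is wrong with probability at least $1/2-\eta$. These turns make up a fraction $2^{-m}$ of all turns. ∎

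*Proof of Corollary 8.* The upper bound follows from Lemma 1 and Theorem 3.

For the lower bound, take $c$ from Theorem 7 with $\eta=1/8$, and set
$$m=\lfloor\log(1/(4\varepsilon))\rfloor,\qquad j=\log^*(\varepsilon M)-c-1.$$

If $j\ge0$, Theorem 7 gives a list of length at most $2^m\varepsilon M\le M$. At depth $m+j$, its error rate is at least $(3/8)2^{-m}>\varepsilon$.

If $j<0$, use the list $UV$ from the proof of Theorem 7. Its length is $2^{m+1}\le M$. By Lemma B.1, its error rate at depth $m$ is at least $2^{-m-1}>\varepsilon$.

In both cases, $D(M,\varepsilon)>m+j$. Since $M\le\max(\varepsilon M,1/\varepsilon)^2$, we also have $\log^*M\le\log^*(\varepsilon M)+\log^*(1/\varepsilon)+1$. Therefore
$$D(M,\varepsilon)\ge\log^*M+\log(1/\varepsilon)-\log^*(1/\varepsilon)-O(1).\qquad∎$$

### B.5 Recency Heads

*Proof of Theorem 9.* Set $U_0=a$ and $V_0=b$, and define
$$U_{\ell+1}=U_\ell V_\ell\,U_\ell V_\ell,\qquad V_{\ell+1}=V_\ell U_\ell\,U_\ell V_\ell.$$
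This block system is synchronized, with common ending $U_\ell V_\ell$. The words $U_m$ and $V_m$ have length $4^m$ and start with different rules. By Lemma B.1, a depth-$m$ Transformer with recency eventually errs in every period of the list $U_mV_m$.

For the second claim, use $U_m$ and $V_m$ as the two symbols in the proof of Theorem 7. Every level is now synchronized, so Lemma B.1 applies with recency. The rest of the proof is unchanged, with symbols of length $4^m$. ∎
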